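\documentclass[a4paper,12pt]{article}
\usepackage[left=3cm,right=3cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{center}
{\LARGE\textbf{Two Critics Can Make Case-based\\[2mm] Innovation Diffusion Undecidable}}\\[5mm]
\textit{Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
This paper asks whether the fate of a superior innovation can be predicted in the case-based model of \cite{leung} when some individuals are \emph{critics}, whose aspiration levels exceed the payoffs of both products. Payoffs are common to all individuals, and nobody weighs another person's experience above his own. With at most one critic, on any network, nobody else abandons the new product, and its long-run market share can be computed from rational parameters. With two critics it cannot. For every superior product with rational parameters, there is a fixed undirected network on which no algorithm can tell, from the exact aspiration levels, whether the product is eventually adopted by everyone but the two critics or is tried by less than one percent of the population. The proof also shows that it is undecidable whether fictitious play ever uses a given action in a many-player game of identical interests. On regular bipartite networks, I find exactly how radical an innovation must be for critics to be able to cause perpetual cycles of adoption and abandonment among the other individuals.
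\end{abstract}

\section{Introduction}
A firm that launches a better product wants to know who will end up buying it. \cite{leung} offers a model in which this question has a clean answer. Consumers are case-based decision-makers in the sense of \cite{gs95}: each adds up the past experiences in his social network, measured against his own aspiration level, and buys the product with the better record. Nobody returns to the incumbent, so the set of adopters grows until it reaches a limit that can be worked out from the primitives.

This conclusion assumes that the new product meets everybody's aspiration level, which is more than superiority. A consumer may get more from the new product than from the old one and still be disappointed by both. I call such a consumer a \emph{critic}. In isolation a critic simply keeps changing products (\cite{gs97}). A footnote in \cite{leung} suggests, for the complete network, that a small group of critics would not lead anyone else to switch back. This paper asks how many critics a general network can contain before the fate of a superior innovation ceases to be predictable. One critic is always harmless in this respect, and two can make prediction impossible.

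I keep Leung's decision rule and timeline. The new product gives the same payoff to everyone, the network is finite, and the weight on any other person's experience is at most the weight on one's own.

First, I show that only critics ever switch back if everyone who is content with the incumbent gives the critics, taken together, no more weight than he gives himself. This always holds when there is one critic. In that case the long-run market share exists, and an algorithm computes it when the parameters are rational.

Second, I relate switching back to the nature of the innovation. On a regular bipartite network there is an exact cutoff for the similarity between the two products. If similarity is at least the cutoff, only critics can switch back. If it is lower, so that the innovation is more radical, there are aspiration levels at which the whole market adopts and abandons the product forever. Even the time average of sales then fails to converge. Four individuals, two of them critics, are enough.\footnote{Critics behave like the nonconformists of the literature on fashion. The cycle is a finite-population, discrete-time relative of the limit cycle in \cite{matsuyama}, and its lengthening spells recall \cite{shapley}. For conformists and nonconformists on networks, see \cite{ramazi}, \cite{zhang} and \cite{arditti}.}

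Lastly, and this is the main result, two critics can make the outcome undecidable. For any superior product with rational parameters, I construct one undirected network and a sequence of aspiration profiles. In each profile two critics buy the new product twice and never again. After that, either everyone else eventually adopts it or almost nobody ever tries it, and telling which is equivalent to a halting problem. The construction relies on exact parameter values. It rules out a general forecasting method, but does not say that typical markets are hard to forecast.

The main result has no counterpart in threshold models where individuals react to current choices. A finite population then has finitely many states, and with symmetric ties and simultaneous revisions it ends in a cycle of length at most two (\cite{goles}). Undecidability is known for some systems with infinitely many states, such as constrained random walks (\cite{gamarnik}) and the replicator dynamics of general matrix games (\cite{andrade}). The market here is much more constrained. Once the critics have stopped buying, every purchase encourages further purchases, and all influence is mutual.

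Mutual influence is the main obstacle, because it makes the process a form of fictitious play in a game of identical interests, where empirical play approaches equilibrium (\cite{ms}). The strongest negative results that I know for such games are exponential and doubly exponential delays (\cite{brandt}, \cite{panageas}, \cite{anagnostides}). My construction shows that, with a fixed number of players and two actions each, no algorithm decides whether a given action is ever played.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:one} treats markets with one critic, Section~\ref{sec:cycles} compares products, and Section~\ref{sec:two} contains the main result. Section~\ref{sec:end} concludes, and all proofs are in the Appendix.

\section{Model Setup}\label{sec:model}
There are $N$ individuals, an incumbent product $p_c$ and a new product $p_n$. In period $t=0,1,2,\dots$, let $x_i^t=1$ if individual $i$ consumes $p_n$ and $x_i^t=0$ if he consumes $p_c$. To \emph{buy} always means to consume the new product.

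\paragraph{Individuals} Individual $i$ has an aspiration level $H_i\in\mathbb R$ and gives weight $s_{i,j}\in[0,1]$ to the experiences of $j$, with $s_{i,i}=1$. Write $d_i=\sum_j s_{i,j}$. The network is \emph{undirected} if $s_{i,j}=s_{j,i}$ for all $i,j$.

\paragraph{Products} The incumbent pays $v_L$ and the new product pays $v_H>v_L$. Experience with the incumbent counts toward the evaluation of the new product with similarity $s_p\in(0,1)$, and a lower $s_p$ describes a more radical innovation. Individual $i$ is a \emph{follower} if $H_i\le v_L$, an \emph{innovator} if $v_L<H_i\le v_H$, and a \emph{critic} if $H_i>v_H$.

\paragraph{Cases and Timeline} Everyone consumes the incumbent in period $0$. In period $t\ge1$ the evaluations are
\begin{align*}
U_i^t(p_c)&=\sum_{\tau<t}\sum_j s_{i,j}(1-x_j^\tau)(v_L-H_i),\\
U_i^t(p_n)&=s_pU_i^t(p_c)+\sum_{\tau<t}\sum_j s_{i,j}x_j^\tau(v_H-H_i),
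\end{align*}
and $i$ buys if and only if $U_i^t(p_n)>U_i^t(p_c)$. He \emph{switches back} if $x_i^t=1$ and $x_i^{t+1}=0$ for some $t$. The \emph{long-run market share} is the limit of $\frac1{Nt}\sum_{\tau<t}\sum_i x_i^\tau$, when it exists.

\paragraph{Discussions} Two points about the setup deserve comment.
\begin{enumerate}[leftmargin=*]
\item \textbf{Relation to the original model.} The only new element is the presence of critics. \cite{leung} also lets the payoff of the new product vary across individuals. I take it to be common, as in his Proposition~3. This strengthens the negative results below and restricts the positive ones.
\item \textbf{Prediction.} A market is \emph{rational} if all its parameters are rational numbers. Any finite number of periods of such a market can be simulated exactly. The question is whether an algorithm that is given the parameters can determine the long run.
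\end{enumerate}

\section{Adoption Dynamics with One Critic}\label{sec:one}
I begin by reducing each individual's memory to one number. For $H\notin(v_L,v_H]$ let
\[
\theta(H)=\frac{(1-s_p)(v_L-H)}{v_H-H+(1-s_p)(v_L-H)},\qquad\text{and let}\quad \theta^*=\frac{1-s_p}{2-s_p}<\frac12 .
\]
The \emph{hurdle} of a follower or critic is $b_i=\theta(H_i)d_i$, and his \emph{score} is
\begin{equation}\label{eq:score}
X_i^t=\sum_{\tau<t}\Big(\sum_j s_{i,j}x_j^\tau-b_i\Big).
\end{equation}

\begin{lemma}\label{lem:score}
In every period $t\ge1$, an innovator buys, a follower buys if and only if $X_i^t>0$, and a critic buys if and only if $X_i^t<0$. The function $\theta$ maps $(-\infty,v_L]$ bijectively onto $[0,\theta^*)$, and $(v_H,\infty)$ bijectively onto $(\theta^*,1)$.
\end{lemma}

To a follower every case is good news about the product consumed, so he moves toward what his neighbors have bought. To a critic every case is bad news, so he moves away from it. A critic can therefore draw a follower to the new product and then leave. The next Lemma gives two conditions under which the follower stays.

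\begin{lemma}\label{lem:stay}
Suppose that each follower $i$ satisfies at least one of
\[
\text{\emph{(a)}}\ \sum_{j\text{ a critic}}s_{i,j}\le1,\qquad\qquad
\text{\emph{(b)}}\ (1-s_p)\sum_{j\ne i}s_{i,j}\le1 .
\]
Then no follower ever switches back.
\end{lemma}

Under (a), a follower's own purchases replace whatever support the critics withdraw. On the complete network with ties of strength $s$, the condition allows up to $1/s$ critics, which gives a precise form to Leung's remark on switching back. Under (b), a follower's own purchases clear his hurdle without help from anyone.

\begin{proposition}\label{prop:one}
On any network with at most one critic, no follower switches back and the long-run market share exists. There is an algorithm that, given a rational market with at most one critic, computes this share and the set of individuals who ever buy.
\end{proposition}

\section{Product Specifications and Cycles}\label{sec:cycles}
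Condition (b) shows that on a given network followers never abandon a sufficiently incremental innovation, however many critics there are. I now give a class of networks on which this bound is exact. Call an undirected network \emph{regular bipartite of strength $\Delta$} if the individuals form two sides, there are no ties between distinct members of the same side, and $\sum_{j\neq i}s_{i,j}=\Delta>0$ for every $i$. A ring of even length with equal ties is an example.

\begin{proposition}\label{prop:cycle}
Consider a regular bipartite network of strength $\Delta$.
\begin{enumerate}
\item If $(1-s_p)\Delta\le1$, no follower switches back, whatever the aspiration levels.
\item If $(1-s_p)\Delta>1$, there are numbers $\theta_1,\theta_2$ with
\[
\frac1{1+\Delta}<\theta_1<\theta^*<\theta_2<1-\theta_1 .
\]
For any such numbers, let one side consist of followers with $\theta(H_i)=\theta_1$ and the other of critics with $\theta(H_i)=\theta_2$. Then the market passes forever through four spells, in which the buyers are the critics, everybody, the followers, and nobody. The lengths of the spells grow asymptotically geometrically, and the long-run market share does not exist.
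\end{enumerate}
\end{proposition}

For an example, place four individuals on a ring with ties of strength $1$. Let $v_L=0$, $v_H=1$ and $s_p=1/4$, and let the aspiration levels alternate between $-8$ and $4$, so that $\theta_1=2/5$ and $\theta_2=1/2$. Everybody buys in periods 3--4, 46--51 and 163--174. Nobody buys in periods 25--32, 110--130 and 285--322. In the limit each cycle is $3/2$ times as long as the one before.

Without critics, switching back is evidence that the new product is worse for someone (\cite{leung}). With two critics, a product that is better for everyone can lose all its customers infinitely often.

\section{Social Network and Undecidability}\label{sec:two}
The cycles above are easy to forecast. I now construct markets in which the long-run share exists but cannot be computed.

A \emph{two-counter program} is a finite list of instructions acting on two nonnegative integers. There are three kinds of instruction: add one to a specified counter and go to a specified line; go to one line if a specified counter is zero, and otherwise subtract one from it and go to another line; halt. By \citet[Chapter 14]{minsky}, there is a program for which the set
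\[
\mathcal H=\{n\ge1:\text{ the program halts when started with counters }(n,0)\}
\]
is undecidable. Fix such a program. This is the only outside result used in the proofs.

\subsection{Computation under Mutual Influence}
I first allow negative ties and arbitrary initial scores. A \emph{symmetric system} consists of a finite set of units, a symmetric matrix $M$, vectors $z$ and $\mu$, and a starting date $t_0$. Unit $u$ \emph{fires} in period $t\ge t_0$ if and only if its score $Z_u^t$ is positive, where
\begin{equation}\label{eq:system}
Z^t=Mq^t+z+t\mu
\end{equation}
and $q_u^t$ is the number of times $u$ has fired in periods $t_0,\dots,t-1$.

\begin{lemma}\label{lem:machine}
For every integer $t_0\ge1$ there are a rational symmetric matrix $M$ with zero diagonal, a rational vector $z$, a unit $F$, an integer $P\geq1$, and a bounded computable sequence of rational vectors $\mu(n)$, such that in the system with $\mu=\mu(n)$ no score is ever zero and
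\begin{enumerate}
\item if $n\notin\mathcal H$, then $F$ never fires;
\item if $n\in\mathcal H$, then from some date on $F$ fires once every $P$ periods.
\end{enumerate}
\end{lemma}

The natural way to store a counter is in the score of a unit that fires when the counter reaches zero. Symmetry defeats this. The units that change the counter are themselves affected by every such firing, and since nothing is forgotten the disturbance accumulates.

The proof uses instead a position that moves back and forth between two receding walls. The walls are hit alternately, so their effects on the rest of the system cancel. A counter is stored as the delay between two such motions, and it is zero when they hit a wall together. A clock tells the remaining units when to act.\footnote{Clocks are used to simulate directed threshold networks by symmetric ones in \cite{orponen}. Those networks have finitely many states, so the accumulation problem does not arise there.}

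The Lemma has a direct consequence for learning in games. In fictitious play, the players start from a given action profile and then, in every period, simultaneously choose best replies to the empirical distribution of the others' past actions.

\begin{corollary}\label{cor:fp}
There is a fixed number of players for which the following problem is undecidable: given a game with two actions per player and a common rational payoff function, and given an initial profile, determine whether fictitious play ever uses a specified action of a specified player. This holds even for instances in which no player is ever indifferent.
\end{corollary}

\subsection{Markets with Two Critics}
In a market, ties are nonnegative and everybody starts with the incumbent. Two critics are enough to overcome both restrictions.

\begin{proposition}\label{prop:two}
Fix rational $v_H>v_L$ and $s_p\in(0,1)$, a number $\varepsilon\in(0,\frac12)$, and an integer $T\ge2$. There are an undirected network with rational ties and a computable sequence of rational aspiration profiles $H(1),H(2),\dots$ with the following properties.
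\begin{enumerate}
\item In every profile the same two individuals are the only critics. They buy in periods $1,\dots,T$ and never again. Each follower gives them a total weight of at most $1+2/T$.
\item If $n\in\mathcal H$, then under $H(n)$ all the other $N-2$ individuals buy in every period from some date on.
\item If $n\notin\mathcal H$, then under $H(n)$ fewer than $\varepsilon N$ individuals ever buy, and sales are constant from period $T+1$ on.
\end{enumerate}
In particular, the long-run market share exists for every $n$, but no algorithm can decide from the aspiration levels whether it equals $1-2/N$ or is less than $\varepsilon$.
\end{proposition}

Each unit of the symmetric system is represented by a couple of followers who always make opposite choices. A negative tie to one of them can then be replaced by a positive tie to the other.\footnote{This is the usual double-rail device for removing negations from circuits; see \cite{goldschlager}.} The critics' early purchases lift all these followers to the edge of adoption, and their departure leaves the couples to run the program. If it halts, one well-connected individual adopts and brings in the rest of the market.

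The Proposition is sharp in two ways. The number of critics cannot be reduced, by Proposition~\ref{prop:one}. Also, the couples switch back and $T$ is arbitrary, so the constant $1$ in condition (a) of Lemma~\ref{lem:stay} cannot be raised.

The critics are a negligible part of this market, and with $T=2$ they make four purchases in all. Nor does a long plateau in sales show that diffusion has ended. No computable function of $n$ bounds, for $n\in\mathcal H$, the date at which sales first reach $\varepsilon N$, since simulating up to that bound would decide $\mathcal H$.

\section{Conclusion}\label{sec:end}
Case-based diffusion of a superior product with a common payoff stays predictable on every network when one consumer is disappointed by both products. With two such consumers, the long-run market share may fail to exist, and where it exists there is no general way to compute it. The cycles occur for an open set of pairs of aspiration levels, whereas the undecidable markets are finely tuned. Whether two critics can make prediction hard in a way that survives small changes in aspiration levels remains open.

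\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:score}}
\begin{proof}
Let $E=\sum_{\tau<t}\sum_js_{i,j}x_j^\tau$. Nobody buys in period $0$, so $0\le E<td_i$. We have
\[
U_i^t(p_n)-U_i^t(p_c)=E(v_H-H_i)-(1-s_p)(td_i-E)(v_L-H_i).
\]
This is positive for an innovator. For anyone else it equals
\[
\big[v_H-H_i+(1-s_p)(v_L-H_i)\big]X_i^t,
\]
and the bracket is positive for a follower and negative for a critic. Finally, $\theta$ is a nonconstant fractional linear function with its pole in $(v_L,v_H)$. It satisfies $\theta(v_L)=0$, tends to $1$ as $H\downarrow v_H$, and tends to $\theta^*$ as $H\to\pm\infty$. This gives the two ranges.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stay}}
\begin{proof}
Assume inductively that $x_j^0\le\dots\le x_j^t$ for every non-critic $j$, and let $i$ be a follower with $x_i^t=1$. It is enough to show that $\sum_js_{i,j}x_j^t>b_i$, since then $X_i^{t+1}>X_i^t>0$.

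Suppose that $i$ satisfies (a), and let $\tau\le t$ be the date of his first purchase. Then $X_i^{\tau-1}\le0<X_i^\tau$, so $\sum_js_{i,j}x_j^{\tau-1}>b_i$. Between periods $\tau-1$ and $t$, his own term in this sum rises by $1$, the terms of the other non-critics do not fall, and those of the critics fall by at most $1$ in total. The inequality therefore holds in period $t$.

If $i$ satisfies (b), then $d_i\le1+1/(1-s_p)=1/\theta^*$. Hence $b_i<1\le\sum_js_{i,j}x_j^t$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}
\begin{proof}
Condition (a) holds because $s_{i,j}\le1$, so no follower switches back. For $t\geq1$, define the \emph{frozen path} from $t$ by holding all non-critics at their period-$t$ choices and letting the critic, if there is one, follow his rule. The true path agrees with the frozen path until the score of some follower who has not yet bought becomes positive.

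On a frozen path there is a constant $\alpha$ such that the critic's score changes by $\alpha+1$ when it is negative and by $\alpha$ otherwise. If $\alpha\ge0$, he stops buying for good after a computable number of periods. If $\alpha\le-1$, he buys forever after a computable number of periods. If $-1<\alpha<0$, his score enters $[\alpha,\alpha+1)$ and stays there, so he buys with limiting frequency $-\alpha$. The true path is frozen after the last adoption by a follower, and hence the long-run market share exists.

In a rational market the score takes finitely many values in $[\alpha,\alpha+1)$. In all three cases, therefore, the frozen path is eventually periodic, and its preperiod and cycle can be computed. Each follower's score changes by a fixed amount over each cycle. We can thus decide whether a further follower ever buys, and find the first date at which one does. If there is such a date, repeat the procedure from it. After at most $N$ repetitions we obtain a frozen path that is the true path forever, and it gives both the set of buyers and the share.
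\end{proof}

\subsection{Proof of Proposition~\ref{prop:cycle}}
\begin{proof}
Part 1 follows from Lemma~\ref{lem:stay}. In part 2, the inequality $(1-s_p)\Delta>1$ is equivalent to $1/(1+\Delta)<\theta^*$. As $\theta^*<1/2$, the numbers $\theta_1,\theta_2$ exist.

By induction, all followers have the same score $X_1^t$ and choice $x_1^t$, and all critics have the same score $X_2^t$ and choice $x_2^t$. Put $\sigma_1=2x_1-1$ and $\sigma_2=1-2x_2$, so that $\sigma_k^tX_k^t=|X_k^t|$. Put also $\eta_k=(1+\Delta)(1-2\theta_k)$. The hypotheses give $|\eta_2|<\eta_1<\Delta-1$, and Equation~\eqref{eq:score} becomes
\[
2(X^{t+1}-X^t)=f(\sigma^t),\qquad f(\sigma)=(\sigma_1-\Delta\sigma_2+\eta_1,\ \Delta\sigma_1-\sigma_2+\eta_2).
\]
The first coordinate of $f(\sigma)$ has the sign of $-\sigma_2$ and the second has the sign of $\sigma_1$. Therefore $\sigma$ passes forever through $(-,-)$, $(+,-)$, $(+,+)$, $(-,+)$, in this order. These are the four spells in the statement.

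I next show that the scores are unbounded. We have
\begin{equation}\label{eq:growth}
\|X^{t+1}\|_1\ge\sigma^t\cdot X^{t+1}=\|X^t\|_1+\tfrac12\,\eta\cdot\sigma^t .
\end{equation}
If $X^t$ were bounded, the time average of $\sigma^t$ would converge to the unique zero of the affine map $f$, which is
\[
\bar\sigma=\frac{(\eta_1-\Delta\eta_2,\ \Delta\eta_1-\eta_2)}{\Delta^2-1}.
\]
But $\eta\cdot\bar\sigma=(\eta_1^2-\eta_2^2)/(\Delta^2-1)>0$, so summing \eqref{eq:growth} would give $\|X^t\|_1\to\infty$, a contradiction.

At the start of a spell, the coordinate that has just crossed zero is $O(1)$. If the other coordinate, say coordinate $k$, has absolute value $a$, then the spell lasts $2a/|f_k(\sigma)|+O(1)$ periods. The corresponding value at the start of the next spell is $a|f_{3-k}(\sigma)|/|f_k(\sigma)|+O(1)$. Multiplying the four ratios, the values $a_m$ at the starts of successive cycles satisfy $a_{m+1}=\rho a_m+O(1)$, where
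\[
\rho=\frac{\phi(\eta_1^2)}{\phi(\eta_2^2)},\qquad \phi(y)=\frac{(\Delta+1)^2-y}{(\Delta-1)^2-y}.
\]
Since $\phi$ is increasing on $[0,(\Delta-1)^2)$, we have $\rho>1$. It follows that $a_m=\bar a\rho^m+O(1)$ for some $\bar a$, and $\bar a>0$ because the scores are unbounded.

Each late spell thus lasts at least a fixed fraction of the time that precedes it. If the long-run market share existed, the average share over these spells would converge to it. That average is $0$ for infinitely many spells and $1$ for infinitely many others.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:machine}}
\begin{proof}
Step 1 replaces the program by a finite automaton that drives three walkers. Steps 2 and 3 realize the automaton with symmetric ties and an outside schedule. Step 4 removes the schedule.

\medskip\noindent\emph{Step 1: Three walkers.}
A \emph{walker} starts at $0\in\mathbb Z$, heading right. Each time it is pushed it moves one step, and it turns round if it has reached a site that it never visited before. Its path is $0,1,0,-1,0,1,2,1,\dots$, and its $k$th turn occurs at push number $k(k+1)/2$. If the visited sites form the interval $[-\ell,r]$, then $\beta=r-\ell$ is the parity of the number of turns. The walker heads right when $\beta=0$ and left when $\beta=1$.

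The automaton works in rounds $0,1,2,\dots$. In each round it reads the bits $\beta_0,\beta_1,\beta_2$ of three walkers and one input bit, and then pushes some of the walkers, once each. For $j=1,2$, counter $j$ is represented by
\[
c_j=(\text{pushes of walker }0)-(\text{pushes of walker }j).
\]
A round is \emph{active} if $\beta_0$ differs from its value in the previous round, and round $0$ is inactive. In an inactive round all walkers are pushed. In an active round one instruction is executed. Pushing all walkers but $j$ adds one to $c_j$, pushing only $j$ subtracts one from $c_j$, and pushing all three changes neither counter.

The automaton can test for zero. At the start of the $k$th active round, walker $0$ has been pushed exactly $k(k+1)/2$ times, and inductively $0\le c_j\le k-1$. Walker $j$ has therefore turned $k$ times if $c_j=0$, and $k-1$ times otherwise. So $c_j=0$ if and only if $\beta_j=\beta_0$.

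As long as all input bits read so far are $0$, the instruction in each active round is to add one to $c_1$. Once it has read a $1$, the automaton ignores the input and runs the program. If the program halts, the automaton raises a flag in every later round. While $c_1$ is being loaded, walker $0$ is pushed in every round. Hence, if the first $1$ is read in round
\[
m_n=(n+1)(n+2)/2,
\]
the program starts with counters $(n,0)$. The automaton has finitely many states and does not depend on $n$. Code its states as binary strings, with the initial state as the string of zeros.

\medskip\noindent\emph{Step 2: A scheduled system.}
The units are of two kinds. The \emph{memory units} are the following.
\begin{itemize}[leftmargin=*]
\item There are seven \emph{tallies}, each a pair of units. Every walker has a tally $(A,A')$ for its steps to the right and a tally $(B,B')$ for its steps to the left. The last tally, $(F,F')$, counts flags.
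\item Every walker has two \emph{walls}, $R$ and $L$.
\item There are two \emph{timers}, $C$ and $C'$.
\end{itemize}
The other units are \emph{gates}, some pairs of which are joined by \emph{wires}.
\begin{itemize}[leftmargin=*]
\item There is one \emph{register} for each bit of the automaton's state. There are four \emph{sensors}, one for each walker and one for the input bit.
\item The \emph{logic gates} form an acyclic circuit of NOR gates whose inputs are the registers and sensors, with a wire for each connection. A NOR gate has value $1$ if and only if all its inputs have value $0$, and such circuits compute all Boolean functions. For each register, one logic gate computes the corresponding bit of the next state. For each tally, one logic gate has value $0$ exactly when that tally is to advance in the current round.
\item Each tally, say $(A,A')$, has two \emph{drivers} $a$ and $a'$, one for each of its units. Both are wired to the logic gate of that tally.
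\item Each register has a \emph{buffer}, which is wired to the register and to the logic gate that computes its next value.
\end{itemize}

A round consists of $P$ consecutive periods, called slots, and round $0$ begins at $t_0$. In each slot one gate is \emph{set} or \emph{reset}, in the following order.
\begin{enumerate}[label=(\roman*)]
\item Set the sensors, and then set the logic gates, each after its inputs.
\item For each tally in turn, set $a$, reset $a$, set $a'$ and reset $a'$.
\item Reset the registers, set the buffers, reset the sensors and logic gates, set the registers, and reset the buffers.
\end{enumerate}
Every gate is thus set once and reset once per round. For a gate $g$, let $r_g^t$ be the number of its reset slots before period $t$. For a memory unit $u$, let $r_u^t=0$. The vector of \emph{values} of the units is $w^t=q^t-r^t$.

Let $W$ be the number of wires and let $K=20W+10$. Define the symmetric matrix $M$ by requiring $\frac12w\cdot Mw$ to be the sum of the following terms:
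\begin{align*}
&-\tfrac K2w_g^2&&\text{for each gate }g,\\
&-10\,w_gw_{g'}&&\text{for each wire }\{g,g'\},\\
&4(w_a-w_{a'})(w_A-w_{A'})&&\text{for each of the seven tallies},\\
&(w_A-w_B+\tfrac14w_g)(w_R-w_L)-\tfrac12(w_R^2+w_L^2)&&\text{for each walker, with sensor }g,\\
&\tfrac14w_g(w_C-w_{C'})-\tfrac12(w_C^2+w_{C'}^2)&&\text{for the input sensor }g.
\end{align*}
In the scheduled system, a unit fires when its coordinate of
\begin{equation}\label{eq:scheduled}
Z^t=Mw^t+\gamma^t+t\mu
\end{equation}
is positive. For memory units the offset $\gamma^t$ is constant: it is $-2$ for the units of tallies, $-\frac12$ for walls, $-\frac13$ for $C$ and $-\frac43$ for $C'$. For a gate,
\[
\gamma_g^t=\begin{cases}
-\frac18&\text{in its set slot, if $g$ is a sensor},\\
5&\text{in its set slot, if $g$ is not a sensor},\\
K/2&\text{in its reset slot},\\
-K&\text{in all other slots}.
\end{cases}
\]
The vector $\mu$ is zero except that $\mu_C=\mu_{C'}=1/\nu$, where
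\[
t^*=t_0+Pm_n-1,\qquad \nu=3t^*-1 .
\]
Nothing else depends on $n$.

\medskip\noindent\emph{Step 3: The scheduled system runs the automaton.}
I show by induction on time that the units behave as described below, and that
\begin{equation}\label{eq:inv}
w_g\in\{0,1\},\quad w_A-w_{A'}\in\{0,1\},\quad w_R-w_L\in\{0,1\},\quad |w_C-w_{C'}|\le4
\end{equation}
for every gate, tally and walker. Initially all values are zero.

\emph{Gates.} Under \eqref{eq:inv}, $|(Mw)_g+Kw_g|\le10W+4<K/2$. So a gate does not fire outside its two slots. In its reset slot it fires if and only if its value is $0$, and in either case its value becomes $0$. In particular it enters its set slot with value $0$.

In that slot, the score of a gate other than a sensor is $5$ minus $10$ times the number of gates wired to it that have value $1$. A driver has an additional term in $\{-4,0,4\}$. The gate therefore takes value $1$ if and only if all gates wired to it have value $0$. A sensor is set while all logic gates have value $0$, so its score is $\frac14(w_R-w_L)-\frac18$ or $\frac14(w_C-w_{C'})-\frac18$. It records whether the relevant difference is positive.

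Suppose that at the start of a round the registers hold the automaton's state and all other gates have value $0$. When a logic gate is set in (i), the gates that it feeds still have value $0$, so it computes the NOR of its inputs. In (ii), the drivers of a tally that is to advance have value $1$ for exactly one period each, and all other drivers stay at $0$. No two drivers have value $1$ at the same time. In (iii), a buffer is set while its register is $0$, so it takes the negation of the next state bit. The register is set while all logic gates are $0$, so it takes the negation of its buffer. The next round thus starts with the new state in the registers and all other gates at $0$.

\emph{Tallies.} The score of the first unit of a tally is $4(w_a-w_{a'})-2$, plus a term $\pm(w_R-w_L)$ if the tally belongs to a walker. The score of the second unit is $4(w_{a'}-w_a)-2$. Each unit therefore fires exactly when its own driver has value $1$. When a tally advances, its first unit fires once and then its second unit fires once, which preserves \eqref{eq:inv}.

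\emph{Walls.} The position of a walker is $y=w_A-w_B$. Its walls have scores
\[
Z_R=y-w_R+\tfrac14w_g-\tfrac12,\qquad Z_L=-y-w_L-\tfrac14w_g-\tfrac12 .
\]
So $R$ fires if and only if $y>w_R$, and $L$ fires if and only if $y<-w_L$. After a step onto a new site, the wall on that side fires once, before the round ends. At the start of each round, then, $[-w_L,w_R]$ is the visited interval and $w_R-w_L=\beta$. Steps to the right are ordered only when $\beta=0$ and steps to the left only when $\beta=1$, so $w_R-w_L$ stays in $\{0,1\}$.

\emph{Timers.} Their scores are
\[
Z_C=\tfrac t\nu-w_C+\tfrac14w_g-\tfrac13,\qquad Z_{C'}=\tfrac t\nu-w_{C'}-\tfrac14w_g-\tfrac43 .
\]
A timer $u$ fires if $t/\nu-w_u\ge2$ and does not fire if $t/\nu-w_u\le0$. This difference starts in $[0,1]$ and so stays in $[-1,3]$, which gives $|w_C-w_{C'}|\le4$. The input sensor has value $0$ until $C$ fires. Hence $C$ first fires in period $t^*$, the last slot of round $m_n-1$. The timer $C'$ does not fire before $4\nu/3$, and $4\nu/3>2t^*\ge t^*+P$. The input bit is therefore first equal to $1$ in round $m_n$.

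This completes the induction. By Step 1, the unit $F$ never fires if $n\notin\mathcal H$, and it eventually fires in the same slot of every round if $n\in\mathcal H$. The formulas above show that gates, tallies and walls never have score zero. For a timer $u$, the number $12\nu Z_u$ is an integer congruent to $-\nu$ modulo $3$, so it is not zero either.

\medskip\noindent\emph{Step 4: Removing the schedule.}
Write \eqref{eq:scheduled} as $Z^t=Mq^t+G^t+t\mu$, where $G^t=\gamma^t-Mr^t$. The difference $G^{t+1}-G^t$ depends only on the slot $p\in\{0,\dots,P-1\}$ of period $t$. Call it $D_p$.

Only the gate coordinates of $\gamma^t$ and $r^t$ change over time. By the symmetry of $M$, the number $D_p\cdot w^t$ is therefore a fixed linear combination of the numbers $w_g^t$ and $(Mw^t)_g$, where $g$ ranges over gates. By Step 3 these are bounded uniformly in $t$ and $n$. Moreover $q^t=w^t+r^t$, and $r_g^t-t/P$ is bounded for every gate. So there are rational numbers $\lambda_p$ and $Q$, independent of $n$, such that
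\begin{equation}\label{eq:feedback}
|D_p\cdot q^t-\lambda_pt|<Q\qquad\text{for all $p$ and all $t\ge t_0$.}
\end{equation}

Add one \emph{clock} unit for each slot $p$. Extend $M$ symmetrically, with entries $D_p$ between clock $p$ and the old units, diagonal entry $-2QP$, and zeros between distinct clocks. Give the old units $z=G^{t_0}$ and their old $\mu$. Give clock $p$ the constant term $2Q(\frac12-t_0-p)$ and the drift $2Q-\lambda_p$. This is a symmetric system of the form \eqref{eq:system}.

Let $k_p^t$ count the firings of clock $p$, and continue to write $q^t$ for the counts of the old units. The score of clock $p$ is
\[
2Q\big(t-t_0-p-Pk_p^t+\tfrac12\big)+\big(D_p\cdot q^t-\lambda_pt\big).
\]
Suppose that before period $t$ each clock has fired exactly in its own slots and the old units have fired as in the scheduled system. The first term has absolute value at least $Q$, and it is positive exactly when $t$ is in slot $p$. By \eqref{eq:feedback}, the score is nonzero and has the same sign. The clocks contribute $\sum_pk_p^tD_p=G^t-G^{t_0}$ to the scores of the old units, so those scores are given by \eqref{eq:scheduled}. By induction the old units behave as in Step 3 forever.

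Finally, replace each unit $u$ by two copies with the same $z_u$ and $\mu_u$. Put the entry $M_{uv}/2$ between copies of distinct units $u$ and $v$, the entry $M_{uu}$ between the two copies of $u$, and zeros on the diagonal. By induction both copies always have the score of the original unit. Take either copy of $F$ as the unit in the statement.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:fp}}
\begin{proof}
Apply Lemma~\ref{lem:machine} with $t_0=1$. The players are the units, with actions $\xi_u\in\{0,1\}$, and one further player with action $\zeta\in\{0,1\}$. The common payoff is
\[
\tfrac12\,\xi\cdot M\xi+\mu(n)\cdot\xi+\zeta\,(z\cdot\xi-\|z\|_1-1).
\]
In period $0$ let $\xi=0$ and $\zeta=1$. Action $0$ is strictly dominant for the further player, so he uses it from period $1$ on. Since $M$ is symmetric with zero diagonal, the advantage of action $1$ for player $u$, summed over periods $0,\dots,t-1$, is $(Mq^t+z+t\mu(n))_u$. The advantage in each period is affine in the others' actions, so it does not matter whether beliefs are the joint empirical distribution or the product of its marginals. Fictitious play thus coincides with the symmetric system, and $F$ ever plays $1$ if and only if $n\in\mathcal H$.
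\end{proof}

\subsection{Proof of Proposition~\ref{prop:two}}
\begin{proof}
Take the system of Lemma~\ref{lem:machine} with $t_0=T+1$, and let $V$ be its number of units. Multiplying $M$, $z$ and every $\mu(n)$ by the same positive rational number does not change which units fire. As the sequence $\mu(n)$ is bounded, we may make all these entries as small as we wish, uniformly in $n$. Write $M^+_{uv}=\max(M_{uv},0)$, $M^-_{uv}=\max(-M_{uv},0)$ and $m_u^\pm=\sum_vM^\pm_{uv}$.

\medskip\noindent\emph{The market.} All ties are mutual, and ties between distinct individuals are zero unless listed.
\begin{itemize}[leftmargin=*]
\item For each unit $u$ there is a \emph{couple} of followers, $u^+$ and $u^-$, with a tie of strength $1$ between them. For $u\ne v$,
\[
s_{u^+,v^+}=s_{u^-,v^-}=M^+_{uv},\qquad s_{u^+,v^-}=s_{u^-,v^+}=M^-_{uv}.
\]
Their hurdles are $b_{u^\pm}=1+m_u^\mp\mp\mu_u(n)$.
\item There are two critics. Each has a tie to $u^\pm$ of strength
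\[
\kappa_{u^\pm}=\frac{(T+1)(1+m_u^\mp)\pm z_u}{2T}.
\]
Both have $\theta(H_i)=\bar\theta$, a rational number with $\frac{T-1}T<\bar\theta<\frac T{T+1}$.
\item There are $I$ innovators with $H_i=v_H$. Each has a tie of strength $1$ to both critics.
\item There is a \emph{crowd} of $J$ followers with hurdle $\theta^*$. Each has a tie of strength $2/(\theta^*J)$ to every member of every couple.
\item There is one more follower, the \emph{hub}, with hurdle $\theta^*/P$. He has ties of strength $1$ to $F^+$ and to every member of the crowd.
\end{itemize}
As the scale of the system tends to zero, $b_{u^\pm}\to1$ and $2\kappa_{u^\pm}\to1+1/T$. Fix a scale at which all $|M_{uv}|\le1$ and, for every member $i$ of a couple and every $n$,
\begin{equation}\label{eq:scale}
0<b_i<2,\qquad 0<2\kappa_i\le1+\tfrac2T,\qquad 2\kappa_i(t-1)-b_it<0\quad\text{for }1\le t\le T.
\end{equation}
The last requirement can be met because its left side tends to $(t-T-1)/T<0$. Next choose $I$ so large that a critic's total weight $d=I+1+\sum_i\kappa_i$ satisfies $\frac Id\cdot\frac T{T+1}>\bar\theta$. Then choose $J$ so large that, with $N=2V+2+I+J+1$,
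\begin{equation}\label{eq:crowd}
\frac{4V}{\theta^*J}<\theta^*\qquad\text{and}\qquad 2V+2+I<\varepsilon N .
\end{equation}
All ties are now rational, lie in $[0,1]$, and are independent of $n$.

These hurdles come from admissible aspiration levels. A member of a couple has $d_i>2/\theta^*$ and $b_i<2$. The hub and the members of the crowd have $d_i\ge2$ and $b_i\le\theta^*$. So $0<b_i/d_i<\theta^*$ for every follower, while $\theta^*<\frac12<\bar\theta<1$ for the critics. By Lemma~\ref{lem:score} we may set $H_i=\theta^{-1}(b_i/d_i)$. These numbers are rational and computable from $n$.

\medskip\noindent\emph{The critics.} Whatever the followers and critics do, a critic's cumulative exposure $\sum_{\tau<t}\sum_js_{i,j}x_j^\tau$ lies between $I(t-1)$ and $d(t-1)$. It is therefore below $\bar\theta dt$ for $1\le t\le T$ and above $\bar\theta dt$ for $t\ge T+1$. The critics buy exactly in periods $1,\dots,T$. Together with \eqref{eq:scale}, this proves part 1.

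\medskip\noindent\emph{Before the hub buys.} By \eqref{eq:crowd}, the total weight that a member of the crowd gives to the couples is less than his hurdle. So the crowd does not buy until the hub has bought. In turn, the hub does not buy until $F^+$ has bought. By \eqref{eq:scale}, no member of a couple buys in periods $1,\dots,T$, and in period $t_0=T+1$
\[
X_{u^\pm}^{t_0}=2T\kappa_{u^\pm}-(T+1)b_{u^\pm}=\pm\big(z_u+t_0\mu_u(n)\big)=\pm Z_u^{t_0}.
\]

Suppose that $X_{u^\pm}^t=\pm Z_u^t$ for all $u$ in some period $t\ge t_0$, and that the hub has not bought up to and including period $t$. Let $\xi_u=1$ if $u$ fires in period $t$ and $\xi_u=0$ otherwise. Since $Z_u^t\ne0$, we have $x_{u^+}^t=\xi_u$ and $x_{u^-}^t=1-\xi_u$. Each member of a couple thus receives weight exactly $1$ from within his couple, and
\[
\sum_js_{u^\pm,j}\,x_j^t-b_{u^\pm}=1+m_u^\mp\pm(M\xi)_u-b_{u^\pm}=\pm\big(M\xi+\mu(n)\big)_u .
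\]
The right side is $\pm(Z_u^{t+1}-Z_u^t)$. By induction, the couples reproduce the symmetric system for as long as the hub has not bought.

\medskip\noindent\emph{The two outcomes.} If $n\notin\mathcal H$, then $F^+$ never buys, and so neither the hub nor the crowd ever buys. At most $2V+2+I<\varepsilon N$ individuals ever buy, and exactly $V+I$ buy in each period from $T+1$ on. This proves part 3.

Now let $n\in\mathcal H$. If the hub never bought, $F^+$ would eventually buy once every $P$ periods. The hub's score would then rise by $1-\theta^*>0$ every $P$ periods and become positive, a contradiction. So the hub buys, and he keeps buying because his hurdle is less than his own weight. From then on, the score of each member of the crowd rises by at least $1-\theta^*$ per period, so the whole crowd eventually buys forever. After that, the score of each member of a couple rises by at least $2/\theta^*-2>0$ per period, so they too eventually buy forever. The innovators buy in every period $t\geq1$. This proves part 2.

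The last claim follows because $H(n)$ is computable from $n$ and $\mathcal H$ is undecidable.
\end{proof}

\end{document}
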